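# Diverse Near Neighbors Below the Factor Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the $k$-diverse near neighbor problem, the answer to a query is a set of $k$ nearby points whose minimum pairwise distance, called the diversity, is as large as possible. Earlier data structures for high dimensions approximate the diversity within a factor of 3 at best. Even without the search, the known factor is the 2 of the greedy algorithm.

We determine the best possible factor in Euclidean space of unbounded dimension when an arbitrarily small constant fraction of the $k$ points may be omitted. It is $\sqrt3$ if the running time must be polynomial in $k$, and $\sqrt{3/2}$ if it may depend on $k$ arbitrarily. The matching lower bounds assume P $\neq$ NP and the Exponential Time Hypothesis, respectively. In the second regime we also report exactly $k$ points with factor $\sqrt{8/5}+\varepsilon$, or $8/5+\varepsilon$ in Hamming space. For every distance approximation $c>1$, the factor $\sqrt3+\varepsilon$ is attained with near-linear space and sub-linear query time.

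**Keywords:** Near Neighbor, Diversity, Dispersion, Parameterized Approximation

## 1. INTRODUCTION

A similarity search that returns many copies of nearly the same object is of little use. Abbar, Amer-Yahia, Indyk, Mahabadi and Varadarajan [1] therefore asked for $k$ points within distance $r$ of the query that are as far from each other as possible. They showed that in Hamming space this takes sub-linear time, if the radius is relaxed to $cr$ and the diversity by a factor of 6. Their coreset analysis was later improved to give the factor 3 [18].

How much diversity must be given up? The limit quoted in [1] is 2. This is the factor of the greedy algorithm, and in general metrics it is NP-hard to improve [22]. The hardness comes from independent set, so it persists when $k$ is treated as a small parameter. However, similarity search is usually carried out on vectors, and the reduction says nothing about them. We show that the limits in Euclidean space are lower, and we locate them.

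**Our results.** We begin with the *selection problem*, also known as max-min dispersion or remote-edge diversity maximization: given $n$ points, choose $k$ of maximum diversity. This is the special case in which the query ball contains the whole input.

**Theorem 1.** *Fix $\varepsilon,\eta\in(0,1)$. For $n$ points in $\mathbb R^d$, one can deterministically select the following. In each case the factor is measured against the best set of $k$ points.*

1. *At least $(1-\eta)k$ points with factor $\sqrt3+\varepsilon$, in polynomial time.*
2. *At least $(1-\eta)k$ points with factor $\sqrt{3/2}+\varepsilon$, in time $(k/\varepsilon)^{O(k/\varepsilon^2)}n^{O(1/\eta)}d$.*
3. *Exactly $k$ points with factor $\sqrt{8/5}+\varepsilon$, in time $(k/\varepsilon)^{O(k/\varepsilon^2)}n^{4}d$.*

**Theorem 2.** *There is $\eta>0$ such that the following hold for every $\varepsilon>0$, even for algorithms that report only $(1-\eta)k$ points.*

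1. *The factor $\sqrt3-\varepsilon$ in Euclidean space and the factor $2-\varepsilon$ in Hamming space are NP-hard.*
2. *Under the Exponential Time Hypothesis (ETH), the factor $\sqrt{3/2}-\varepsilon$ in Euclidean space cannot be achieved in time $f(k)(nd)^{O(1)}$ for any computable $f$. For exactly $k$ points it is W[1]-hard.*

Hamming distance on $\{0,1\}^d$ is squared Euclidean distance. So parts 2 and 3 of Theorem 1 give the factors $3/2+\varepsilon$ and $8/5+\varepsilon$ in Hamming space.

We then give two data structures, summarized in Table 1. Algorithm A obtains all these factors by a routine tabulation. Algorithm B performs the selection at query time, and uses near-linear space for every $c>1$.

| | Distance factor | Points | Diversity factor | Space | Query time |
|---|---|---|---|---|---|
| A | $c>3$ | as in Theorem 1 | as in Theorem 1 | $n^{1+\rho+o(1)}+O(n(k+d))$ | $dn^{\rho+o(1)}+O(k)$ |
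| A | $c>1$ | as in Theorem 1 | as in Theorem 1 | $dn^{O(1)}$ | $\tilde O(d+k)$ |
| B | $c>1$ | $(1-\eta)k$ | $\sqrt3+\varepsilon$ | $\tilde O(n(k+d))$ | $\tilde O(k^{O(1/\eta)}dn^{1-\gamma})$ |
| B | $c>1$ | $k$ | $\sqrt2+\varepsilon$ | $\tilde O(n(k+d))$ | $\tilde O(k^{O(k)}dn^{1-\gamma})$ |
| B, Hamming | $c>1$ | $k$ | $2+\varepsilon$ | $\tilde O(n(k+d))$ | $\tilde O(k^3dn^{1-\gamma})$ |

*Table 1: Performance for fixed $c,\varepsilon,\eta$. Here $\rho=2/((c-1)^2-2)$ and $\gamma=\Omega(\min(\varepsilon,c-1)^2)$. The notation $\tilde O$ hides logarithms of $n$ and of the spread of the input.*

Theorem 2 bounds preprocessing plus query time for every $c$, since one may take $r$ larger than the diameter of the input. For randomized structures, its assumptions should be read in their randomized form. Thus the Euclidean factors $\sqrt3$ and $\sqrt{3/2}$, and the Hamming factor 2, are optimal for diverse near neighbor search in their respective regimes.

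The results are not tight for exactly $k$ points in Euclidean space. There the best factor lies between $\sqrt{3/2}\approx1.225$ and $\sqrt{8/5}\approx1.265$ with arbitrary dependence on $k$, and between $\sqrt3$ and 2 in polynomial time. Also, the query exponent of Algorithm B is larger than that of [1].

### 1.1 Past work

**Near neighbor.** The structures of [1, 18] keep a coreset in each bucket of a locality-sensitive hash table [15]. Anand et al. [4] give graph-based structures for inputs of bounded doubling dimension. Chen et al. [10] reduce the dependence of the query time on $k$, mainly for diversity defined by colors, and also study answers of size $(1-\eta)k$. Huang and Xu [16] search for a point in the difference of two balls. Algorithm B has to avoid many balls at once.

**Diversity.** The factor 2 comes from the greedy algorithm of [13, 22]. Baur and Fekete [7] rule out approximation schemes for several geometric dispersion problems. In bounded dimension there are $(1+\varepsilon)$-coresets [9]. There are also $(1+\varepsilon)$-approximations that either take time exponential in $k$ or report $(1-\eta)k$ points [3]. All of these bounds are at least exponential in the dimension. In unbounded dimension, we know of no published factor below 2 under either relaxation.

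Euclidean geometry has been used to beat metric lower bounds for $k$-supplier [20] and for robust clustering [2]. The latter paper also proves a parameterized lower bound of $\sqrt{3/2}$ for a different problem, discrete $k$-center.

### 1.2 Our techniques

Suppose that the unknown optimal points $o_1,\dots,o_k$ are at mutual distance at least 1. We keep an estimate $z_j$ of each $o_j$, called its *anchor*, and reserve room for $o_j$ by forbidding other choices near $z_j$. If a choice respects the reservation and still lands close to $o_j$, it reveals a direction in which $z_j$ can be improved. This can happen only $O(1/\varepsilon^2)$ times per anchor, so the improvements can be guessed. The progress argument is that of the perceptron and of coresets for enclosing balls [6].

The difficulty is that the reservation for $o_j$ may exclude other optimal points. Our main observation is that all such points lie in a small ball around the reflection of $o_j$ in $z_j$. If we aim for squared diversity $1/2$, $5/8$ or $2/3$, there are at most zero, one or two of them, respectively. The optimal points that must be found together therefore form isolated vertices, a matching, or paths and cycles. Beyond $2/3$, vertices of degree three become possible. They suffice to encode binary constraint satisfaction, which gives the matching lower bound.

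The factor $\sqrt3$ comes from local search in the style of [17]. It uses the fact, exploited for $k$-supplier in [20], that an open ball of radius $1/\sqrt3$ holds at most two optimal points. We find improving swaps by anchored search. This loses a factor $\sqrt2$, but only among the newly inserted points, so the two losses do not multiply. The resulting algorithm asks for one point at a time, which makes sub-linear query time possible.

## 2. PROBLEM DEFINITION

We write $|x|$ for the Euclidean norm and $B(q,r)$ for the closed ball. Running times are in the real RAM model with the floor function.

**Definition 1.** The **diversity** $div(S)$ is the minimum distance between distinct points of $S$, or $\infty$ if $|S|\le1$. The set is **$\delta$-separated** if $div(S)\ge\delta$. We write $div_k(X)$ for the maximum diversity of a $k$-subset of $X$.

**Definition 2.** Let $P$ be a set of $n$ points, and fix $r>0$ and $2\le k\le n$. An answer to a query $q$ has **distance factor** $c$ and **diversity factor** $\alpha$ if it is a set $S\subseteq P\cap B(q,cr)$ of the required size with
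$$div(S)\ge div_k(P\cap B(q,r))/\alpha .$$
Nothing is required if $B(q,r)$ contains fewer than $k$ points of $P$.

## 3. PRELIMINARIES

### 3.1 Geometry

**Lemma 1.** *If $x_1,\dots,x_m$ are at mutual distance at least 1, then $\max_i|x_i-w|^2\ge\frac{m-1}{2m}$ for every $w$.*

*Proof.* We have
$$\binom m2\le\sum_{i<j}|x_i-x_j|^2=m\sum_i|x_i-w|^2-\Big|\sum_i(x_i-w)\Big|^2\le m^2\max_i|x_i-w|^2.\qquad\square$$

Put $\beta_0=1/2$, $\beta_1=5/8$ and $\beta_2=2/3$.

**Lemma 2.** *Let $O$ be 1-separated, $o\in O$, $z\in\mathbb R^d$ and $D\in\{0,1,2\}$. At most $D$ points $x\in O\setminus\{o\}$ satisfy $|x-z|^2+|o-z|^2<\beta_D$.*

*Proof.* Let $w=2z-o$. By the parallelogram law, every such $x$ satisfies
$$|x-w|^2=2|x-z|^2+2|o-z|^2-|x-o|^2<2\beta_D-1=\frac{D}{2(D+1)}.$$
By Lemma 1 there cannot be $D+1$ such points. □

**Lemma 3.** *If $|v|\le2$ and $\langle v,o-z\rangle\ge\theta>0$, then $z'=z+\theta v/4$ satisfies $|o-z'|^2\le|o-z|^2-\theta^2/4$.*

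*Proof.* The squared distance changes by $-\frac\theta2\langle v,o-z\rangle+\frac{\theta^2}{16}|v|^2\le-\frac{\theta^2}2+\frac{\theta^2}4$. □

### 3.2 Oracles

Our selection algorithms access the input through an oracle. Throughout, $\theta$ is an accuracy parameter such that $1/\theta$ is an integer and $\theta\le1/54$. We use two finite sets $F\subseteq F'$. The optimum lies in $F$, and the output may use $F'$.

**Definition 3.** A **request** of width $w$ consists of lists $L_1,\dots,L_w$ of pairs $(z,\sigma)$, with $z\in\mathbb R^d$ and $\sigma\le1$. An **exact solution** is a tuple $x_1,\dots,x_w\in F$, at mutual distance at least 1, such that
$$|x_i-z|^2\ge\sigma\quad\text{for all }i\text{ and all }(z,\sigma)\in L_i.$$
A **loose solution** is defined in the same way, with $F'$ in place of $F$ and $\sigma-\theta$ in place of $\sigma$. An **oracle** for $(F,F')$ returns a loose solution or fails. It may fail only if there is no exact solution.

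## 4. ANCHORED SEARCH

Fix $D\in\{0,1,2\}$ and let $\beta=\beta_D$. A **state** consists of:

- anchors $z_1,\dots,z_k\in\mathbb R^d$;
- estimates $\lambda_1,\dots,\lambda_k\in\{0,\theta,2\theta,\dots,1\}$;
- a graph $\Gamma$ on $\{1,\dots,k\}$ of maximum degree at most $D$.

The graph determines a sequence of **blocks**. If $D\le1$, the blocks are the components of $\Gamma$. If $D=2$, let $t=\lceil2/\eta\rceil$. In each path or cycle with $m>t$ vertices, delete the vertices in positions $1,t+1,2t+1,\dots$. This deletes $\lceil m/t\rceil\le\eta m$ of its vertices. The blocks are then the remaining components, and each has at most $t$ vertices. In all cases no edge joins two blocks. The blocks are ordered arbitrarily.

Algorithm 1 tries to fill the blocks of a state.

**Algorithm 1: Attempt**

1. For each block $C$ in order:
   - For each $i\in C$, form the list consisting of
     - (a) the pairs $(z_j,\ \beta-\lambda_j-4\theta)$ for all $j$ in later blocks;
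     - (b) the pairs $(a_h,\ \beta-8\theta)$ for all $h$ in earlier blocks.
   - Send this request to the oracle. If it fails, stop and report failure. Otherwise call its solution $(a_i)_{i\in C}$.
2. Return all the points $a_i$.

If the attempt fails, the state has **children**. A child is obtained as follows. Choose an index $j$ and a vector $v$ of the form $\pm(z_i-z_j)$ or $a_h-z_j$, where $a_h$ was found during the attempt. Replace $z_j$ by $z_j+\theta v/4$. Then choose a new estimate $\lambda_j$ and a new neighborhood of $j$ in $\Gamma$, subject to the degree bound.

**Algorithm 2: Search$(k,D)$**

1. Set $Z=\emptyset$. Repeatedly request one point with the list $\{(z,1):z\in Z\}$ and add it to $Z$, until the oracle fails or $|Z|=k$.
2. If $|Z|=k$, return $Z$.
3. From every state whose anchors all lie in $Z$, explore all descendants down to depth $4k/\theta^2$, running Attempt at each state.
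4. Return the output of the first successful attempt, or fail if there is none.

### 4.1 Analysis

Suppose that $F$ contains a 1-separated set $\{o_1,\dots,o_k\}$. For a given state, put
$$u_j=o_j-z_j,\qquad g(i,j)=|o_i-z_j|^2+|u_j|^2 .$$
Call the state **correct** if:

- $|u_j|\le1$ and $\lambda_j=\theta\lceil|u_j|^2/\theta\rceil$ for all $j$;
- distinct $i,j$ are adjacent in $\Gamma$ exactly when $g(i,j)<\beta$ and $g(j,i)<\beta$.

By Lemma 2, the graph described here has maximum degree at most $D$, whatever the anchors are. So any anchors with all $|u_j|\le1$ extend to a correct state.

**Lemma 4.** *If Attempt fails at a correct state, then the state has a correct child in which $\sum_j|u_j|^2$ is smaller by at least $\theta^2/4$.*

*Proof.* It suffices to find an index $j$ and a permitted vector $v$ with $|v|\le2$ and $\langle v,u_j\rangle\ge\theta$. Lemma 3 then gives the decrease. Moving $z_j$ affects only the correct value of $\lambda_j$ and the correct edges at $j$, so one of the children with this move is correct.

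If some $i\ne j$ satisfy $|z_i-z_j|\le2$ and $|\langle z_i-z_j,u_j\rangle|\ge\theta$, take $v=\pm(z_i-z_j)$. From now on assume that there is no such ordered pair. We claim that
$$g(i,j)\ge\beta-4\theta\quad\text{whenever } i\ne j \text{ are not adjacent.}\tag{1}$$
Suppose that $g(i,j)<\beta-4\theta$. Then $|z_i-z_j|\le|u_i|+|o_i-z_j|\le2$. Expanding gives
$$g(i,j)=|z_i-z_j|^2+|u_i|^2+|u_j|^2+2\langle u_i,z_i-z_j\rangle ,$$
and the same identity holds with $i$ and $j$ exchanged. By assumption, the last term has absolute value less than $2\theta$ in both. Hence $g(j,i)<g(i,j)+4\theta<\beta$, so $i$ and $j$ are adjacent. This proves (1).

Let $C$ be the block at which the oracle failed. For $i\in C$ and $j$ in a later block, (1) gives
$$|o_i-z_j|^2\ge\beta-4\theta-|u_j|^2\ge\beta-4\theta-\lambda_j .$$
So the tuple $(o_i)_{i\in C}$ satisfies all conditions of type (a). It is not an exact solution, so it violates a condition of type (b). That is, for some $j\in C$ and some $h$ in an earlier block,
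$$|a_h-o_j|^2<\beta-8\theta.\tag{2}$$
When $a_h$ was chosen, its list contained the pair of type (a) for $j$. Therefore
$$|a_h-z_j|^2\ge\beta-\lambda_j-5\theta\ge\beta-|u_j|^2-6\theta.\tag{3}$$
Take $v=a_h-z_j$. By (2) and (3),
$$2\langle v,u_j\rangle=|a_h-z_j|^2+|u_j|^2-|a_h-o_j|^2>2\theta .$$
Finally, $|v|\le|a_h-o_j|+|u_j|\le2$. □

**Lemma 5.** *Search$(k,D)$ has the following properties.*

1. *It makes $(k/\theta)^{O(k/\theta^2)}$ requests, with lists of length at most $k$. Their width is at most $D+1$ if $D\le1$, and at most $\lceil2/\eta\rceil$ if $D=2$.*
2. *Any output is a subset of $F'$ with squared diversity at least $\beta_D-9\theta$. It has $k$ points if $D\le1$, and at least $(1-\eta)k$ points if $D=2$.*
3. *It does not fail if $F$ contains a 1-separated set of $k$ points.*

*Proof.* There are at most $k^k(1+1/\theta)^kk^{2k}$ initial states, and each state has $O(k^4/\theta)$ children. Together with the depth bound and the sizes of the blocks, this gives part 1.

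An output in step 2 has squared diversity at least $1-\theta$. In a successful attempt, points of the same block are at distance at least 1. Points of different blocks are at squared distance at least $\beta-9\theta$, by the conditions of type (b). This gives part 2.

For part 3, suppose that the algorithm reaches step 3. The oracle failed in step 1, so every $o_j$ is within distance 1 of $Z$. Hence some initial state is correct, and it has $\sum_j|u_j|^2\le k$. This sum cannot become negative. By Lemma 4, some attempt at depth at most $4k/\theta^2$ succeeds. □

## 5. LOCAL SEARCH

Algorithm 3 repeatedly replaces a few points of its solution by one point more. It runs Search only with a constant value of the parameter.

**Algorithm 3: LocalSearch$(k)$**

1. Set $S=\emptyset$.
2. While $|S|<(1-\eta)k$:
   - For every $R\subseteq S$ with $|R|<1/\eta$, run Search$(|R|+1,0)$, appending the pairs $\{(s,1/3):s\in S\setminus R\}$ to every list.
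   - If the run for some $R$ returns a set $A$, replace $S$ by $(S\setminus R)\cup A$. Otherwise fail.
3. Return $S$.

### 5.1 Analysis

**Lemma 6.** *For fixed $\eta$ and $\theta$, LocalSearch makes $O(k^{O(1/\eta)})$ requests, all of width 1 and with lists of length at most $2k$. Any output is a subset of $F'$ with at least $(1-\eta)k$ points and squared diversity at least $1/3-\theta$. The algorithm does not fail if $F$ contains a 1-separated set $O$ of $k$ points.*

*Proof.* Appending the extra pairs yields an oracle for $(F_R,F'_R)$, where
$$F_R=\{x\in F:|x-s|^2\ge1/3\ \text{ for all } s\in S\setminus R\},$$
and $F'_R$ is defined in the same way from $F'$ and $1/3-\theta$.

By Lemma 5, a returned set $A$ consists of $|R|+1$ points of $F'_R$ and has squared diversity at least $1/2-9\theta\ge1/3$. So each iteration increases $|S|$ by one and keeps its squared diversity at least $1/3-\theta$. There are at most $k$ iterations, and each runs Search at most $(k+1)^{1/\eta}$ times. This proves the first two statements.

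Now let $|S|<(1-\eta)k$. Form a bipartite graph on disjoint copies of $S$ and $O$, joining $s$ to $o$ if $|s-o|^2<1/3$. By Lemma 1, each $s$ has degree at most 2. Hence a connected component with $m$ points of $O$ has at least $m-1$ points of $S$. Call the component *deficient* if it has exactly $m-1$.

The number of deficient components is at least $k-|S|>\eta k$. So one of them has $m<1/\eta$. Let $R$ be its part in $S$. Its part in $O$ is a 1-separated set of $|R|+1$ points with no neighbor in $S\setminus R$, so it lies in $F_R$. By Lemma 5, the run for this $R$ succeeds. □

*Proof of Theorem 1.* Let $F=F'$ be the input set. Implement a request of width $w$ by checking all $n^w$ tuples. For each of the $O(n^2)$ interpoint distances $\delta$, rescale so that $\delta=1$ and run LocalSearch$(k)$, Search$(k,2)$ or Search$(k,1)$, respectively. Return the output of largest diversity in the original scale.

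When $\delta$ is the optimal diversity, the run succeeds by Lemmas 5 and 6. The factors are therefore at most
$$(1/3-\theta)^{-1/2},\qquad(2/3-9\theta)^{-1/2},\qquad(5/8-9\theta)^{-1/2}.$$
A sufficiently small $\theta=\Theta(\varepsilon)$ gives the theorem. □

## 6. ALGORITHM A

Algorithm A stores the output of Theorem 1 for every set of size at least $k$ in a family of subsets of $P$. Given $q$, it finds a member $X$ of the family with
$$P\cap B(q,r)\subseteq X\subseteq B(q,cr)\tag{4}$$
and returns the stored output. By (4), this answer has distance factor $c$ and inherits the diversity factor. Both families below are standard.

**The case $c>3$.** Let $c'=(c-1)/2$. The family consists of the sets $X_p=P\cap B(p,(c'+1)r)$ for $p\in P$. A near neighbor structure finds a point $p$ within distance $c'r$ of $q$, and we use $X_p$.

**The case $c>1$.** We follow the bucketing method of [15]. Choose $\zeta\in(0,1)$ with $(1+3\zeta)/(1-\zeta)\le c$. Let $\Phi$ be a Johnson–Lindenstrauss map into dimension $m=O(\zeta^{-2}\log n)$, and take a grid in $\mathbb R^m$ whose cells have diameter $\zeta r$. The family consists of the nonempty sets
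$$X_y=\{p\in P:|\Phi p-y|\le(1+2\zeta)r\},$$
where $y$ ranges over cell centers. A query uses the cell containing $\Phi q$.

### 6.1 Analysis

**Theorem 3.** *Algorithm A has the bounds in Table 1 and answers each query correctly with constant probability. Its preprocessing takes polynomial time plus polynomially many applications of Theorem 1.*

*Proof.* In the first case, (4) follows from the triangle inequality, since $2c'+1=c$. We use the structure of Andoni and Razenshteyn [5]. If $P\cap B(q,r)\neq\emptyset$, it finds a point of $P\cap B(q,c'r)$ with constant probability. It has query time $dn^{\rho+o(1)}$, space $n^{1+\rho+o(1)}+O(nd)$ and polynomial preprocessing, where $\rho=1/(2c'^2-1)$. The stored answers take space $O(nk)$.

In the second case, with constant probability $\Phi$ preserves all distances from $q$ to $P$ within a factor $1\pm\zeta$. Then (4) follows from $|\Phi q-y|\le\zeta r$ and the choice of $\zeta$. By a volume bound, each point belongs to $O(1/\zeta)^m=n^{O(1)}$ of the sets $X_y$. □

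Both constructions also apply in Hamming space. For the first, [5] gives $\rho=1/(2c'-1)$. For the second, view the cube as a subset of $\mathbb R^d$ and use $\sqrt c$ and $\sqrt r$.

## 7. ALGORITHM B

Algorithm B implements an oracle for requests of width 1, with $F=P\cap B(q,r)$ and $F'=P\cap B(q,cr)$. It groups the points by sketches so short that every bucket can be inspected. Kalavas and Psarros [19] use this device to find one near or one far point, and the hash functions are parities of those in [11].

For $\ell>0$, let $\mathcal H_\ell$ be the distribution of the functions
$$h(x)=\Big\lfloor\frac{\sqrt2\,\langle a,x\rangle}{\pi\ell}+\xi\Big\rfloor\bmod2,$$
where $a$ is a standard Gaussian vector and $\xi$ is uniform in $[0,1]$.

**Lemma 7.** *There is an increasing function $\Psi$ such that $\Pr_{h\sim\mathcal H_\ell}[h(x)\ne h(y)]=\Psi(|x-y|^2/\ell^2)$. Moreover, $\Psi(s+\kappa)-\Psi(s)\ge\kappa/12$ for all $s,\kappa\in[0,1]$.*

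The proof is in Appendix A.

**Preprocessing.** Assume that the interpoint distances lie in a known interval $[\delta_0,\Delta\delta_0]$. We build a structure for each scale $\delta=\delta_0(1+\theta)^i$ in this interval, and describe it after rescaling so that $\delta=1$.

Let $\kappa=\min(\theta,c^2-1)$, $\gamma=\kappa^2/1152$ and $b=\lceil\frac14\log_2n\rceil$. A *table* samples $b$ functions from $\mathcal H_r$ and $b$ functions from $\mathcal H_1$. It groups $P$ by the resulting keys of $2b$ bits, so it has at most $4\sqrt n$ buckets. We build $J$ independent tables, with $J$ fixed below.

**Algorithm 4: Oracle for a query $q$ and a list $L$**

1. Drop from $L$ all pairs with $\sigma\le\theta$. If $|L|+1>n^\gamma/4$, answer by scanning $P$.
2. Otherwise, in each table find the buckets whose keys pass all of these tests:
   - the fraction of $\mathcal H_r$-bits that differ from those of $q$ is at most $\Psi(1)+\kappa/24$;
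   - for each $(z,\sigma)\in L$, the fraction of $\mathcal H_1$-bits that differ from those of $z$ is at least $\Psi(\sigma)-\kappa/24$.
3. Scan these buckets and return the first loose solution. Leave a table after seeing more than $4n^{1-\gamma}$ other points in it.
4. If no table gives a loose solution, fail.

**Query processing.** At every scale, run LocalSearch$(k)$ with this oracle, and return the output of largest diversity. To report exactly $k$ points, run Search$(k,0)$ instead.

In Hamming space, view the cube as a subset of $\mathbb R^d$, use $\sqrt c$ and $\sqrt r$, and run a greedy procedure. It starts from $S=\emptyset$ and, $k$ times, adds the point returned for the list $\{(s,1/2):s\in S\}$.

### 7.1 Analysis

**Lemma 8.** *Fix $q$ and a list of length at most $2k$ that has an exact solution. Algorithm 4 fails with probability at most $2^{-J}$. On any list of length at most $2k$, it takes time $O((J+k)kdn^{1-\gamma})$.*

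*Proof.* The dropped pairs impose no condition on a loose solution. The scan in step 1 is always correct. It happens only if $n=O(kn^{1-\gamma})$, so it takes time $O(k^2dn^{1-\gamma})$.

Otherwise, consider one table. By Hoeffding's inequality, a fraction of differing bits deviates from its mean by at least $\kappa/24$ in a given direction with probability at most $e^{-b\kappa^2/288}\le n^{-\gamma}$. So a fixed exact solution passes all tests with probability at least $1-(|L|+1)n^{-\gamma}\ge3/4$.

A point $p$ that is not a loose solution has $|p-q|^2/r^2>1+\kappa$, or has $|p-z|^2<\sigma-\kappa$ for some $(z,\sigma)\in L$. By Lemma 7, it passes the corresponding test only after a deviation of at least $\kappa/24$. So the expected number of such points passing all tests is at most $n^{1-\gamma}$. With probability at least $3/4$ there are at most $4n^{1-\gamma}$ of them.

Each table therefore succeeds with probability at least $1/2$, independently of the others. It takes time $O(k(d+\sqrt n)\log n+kdn^{1-\gamma})=O(kdn^{1-\gamma})$. □

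**Theorem 4.** *Algorithm B has the bounds in Table 1 and answers each query correctly with probability at least $1-1/n$.*

*Proof.* Fix $q$, and let $\delta$ be the scale with $\delta\le div_k(P\cap B(q,r))<(1+\theta)\delta$.

Requests depend on earlier answers, so we take a union bound over all requests that could arise at this scale. A request is determined by $O(k)$ points of $P$, a state of Search and an index. A state is determined by an initial state and at most $4k/\theta^2$ moves. Each move has $(n/\theta)^{O(1)}$ possible descriptions, because every $a_h$ is a point of $P$. Thus all requests belong to a set of size $N=(n/\theta)^{O(k/\theta^2)}$ that does not depend on the tables.

Take $J=\lceil\log_2(nN)\rceil=O(k\log n)$. By Lemma 8, with probability at least $1-1/n$, Algorithm 4 is a valid oracle on all these requests. Then the run at scale $\delta$ succeeds, by Lemma 6 or Lemma 5. The diversity factor is at most
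$$(1+\theta)(1/3-\theta)^{-1/2}\qquad\text{or}\qquad(1+\theta)(1/2-9\theta)^{-1/2},$$
respectively.

In Hamming space, squared Euclidean distance satisfies the triangle inequality. So after rescaling, each chosen point is at squared distance less than $1/2$ from at most one optimal point. While $|S|<k$, some optimal point is therefore an exact solution. The Hamming diversity factor is at most $(1+\theta)^2/(1/2-\theta)$.

Choose $\theta=\Theta(\varepsilon)$ small enough. Outputs at the other scales also have the required size and lie in $B(q,cr)$, so taking the best output is safe.

There are $O(\log 2\Delta)$ scales, and each table takes space $O(n+d\log n)$. Each request takes time $\tilde O(k^2dn^{1-\gamma})$. Multiplying by the number of requests gives the query times. □

## 8. LOWER BOUNDS

We now prove Theorem 2. The constructions use irrational coordinates. Rounding them changes the factors by an arbitrarily small amount.

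### 8.1 Embedding a graph

Let $G=(V,E)$ be a simple graph with a proper coloring of its edges by three colors. Any multigraph of maximum degree 3 takes this form after each edge is subdivided twice. Indeed, give distinct colors to the edges at each original vertex, and give each middle edge a color used by neither of its two neighbors.

Let $w_1,w_2,w_3$ be coplanar unit vectors at angles of $120^\circ$. Let $b_v$, for $v\in V$, be vectors of squared length $T^2/2$, orthogonal to each other and to the $w_j$. For an edge $e=uv$ of color $j$, oriented arbitrarily, the map
$$(x,y)\mapsto xw_j+(1-y/T)\,b_u+(y/T)\,b_v$$
is an isometric embedding of the plane. It sends $(0,0)$ to $b_u$ and $(0,T)$ to $b_v$.

On each edge we will place *inner sites*, with coordinates $x\ge x_0>0$ and $0\le y\le T$. The *sites of $e$* are its inner sites together with $b_u$ and $b_v$.

**Lemma 9.** *Two distinct sites that do not belong to a common edge are at squared distance at least $\min(3x_0^2,\ T^2/2)$.*

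*Proof.* Suppose first that they are inner sites of edges of different colors. Their components in the span of the $w_j$ are at squared distance $x^2+xx'+x'^2\ge3x_0^2$.

In all other cases, their components in the span of the $b_v$ involve disjoint sets of vertices, because edges of the same color are disjoint. These components are orthogonal, and each has squared length at least $T^2/4$. □

### 8.2 Polynomial time

*Proof of Theorem 2, part 1.* For some $\eta_0>0$, it is NP-hard to decide whether a graph of maximum degree 3 has independence number at least $k_0$ or less than $(1-\eta_0)k_0$ [8]. We may assume that $k_0$ is at least a quarter of the number of vertices, since an independent set of that size always exists.

Subdividing an edge twice increases the independence number by exactly one. So subdividing every edge a fixed even number of times preserves a constant relative gap. In particular, we may assume that the graph $G$ is edge-colored as above.

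Let $G'$ be obtained from $G$ by putting four new vertices on each edge. For a constant $\eta>0$ and a suitable $k$, it is NP-hard to decide whether $G'$ has independence number at least $k$ or less than $(1-\eta)k$.

Take $T=1+\sqrt3$ and $x_0=1$. Map the path of each edge to the sites
$$(0,0),\quad(1,0),\quad\big(\tfrac32,\tfrac{\sqrt3}2\big),\quad\big(\tfrac32,1+\tfrac{\sqrt3}2\big),\quad(1,T),\quad(0,T).$$
Consecutive sites are at distance 1. The first and third are at distance $\sqrt3$, as are the fourth and sixth. Every other non-consecutive pair differs in $y$ by at least $1+\sqrt3/2>\sqrt3$. Together with Lemma 9, this shows that adjacent vertices of $G'$ are at distance 1, and all other pairs are at distance at least $\sqrt3$. So a factor below $\sqrt3$ with $(1-\eta)k$ points would decide the gap problem.

For Hamming space, let $\mathbf e_v$ and $\mathbf e_{uv}$ be distinct standard basis vectors for the vertices and edges of $G$. Map $v$ to $3\mathbf e_v$, and map the four new vertices of $uv$ to
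$$(3-i)\,\mathbf e_u+i\,\mathbf e_v+2\,\mathbf e_{uv},\qquad i=0,1,2,3.$$
Write the coordinates in unary. Adjacent vertices of $G'$ are then at Hamming distance 2, and all other pairs are at distance at least 4. □

### 8.3 Arbitrary dependence on k

A *2-CSP* has a set $V$ of variables, an alphabet $\Sigma$, and a multiset $E$ of constraints, each on two distinct variables. We use the theorem of Guruswami, Lin, Ren, Sun and Wu [14]. Under ETH, there is $\eta_0>0$ such that no algorithm running in time $f(|V|)$ times a polynomial distinguishes satisfiable instances from those in which every assignment violates more than an $\eta_0$ fraction of the constraints.

Three standard steps bring the constraint graph into the form of Section 8.1.

1. Replace the $\mu$ constraints on each pair of variables by $\lceil\mu|V|^2/|E|\rceil$ copies of their conjunction. Now there are at most $2|V|^2$ constraints.
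2. Replace each variable by an expander of copies joined by equality constraints. This makes the degree bounded and loses a constant factor in the gap, independent of $\Sigma$ [21, 12].
3. Replace each variable by a path of copies, one for each of its constraints, and then subdivide each edge twice. The added edges carry equality constraints.

Each step preserves satisfiability and loses only a constant factor in the gap. For the last step, this holds because the degree is already bounded. The number of variables remains bounded by a function of the original number. We write $\eta_1$ for the resulting gap, and discard isolated variables.

*Proof of Theorem 2, part 2.* Take $T=4$ and $x_0=\sqrt2$. Let $f_{v,a}$, for $v\in V$ and $a\in\Sigma$, be orthonormal vectors orthogonal to all sites. Every input point is a site plus an offset. For an edge $uv$, the sites and offsets are as follows, where $a,b$ range over $\Sigma$.

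| Site | Coordinates | Offsets |
|---|---|---|
| $s_0=b_u$ | $(0,0)$ | $f_{u,a}$ |
| $s_1$ | $(\sqrt2,0)$ | $-f_{u,a}$ |
| $s_2$ | $(\sqrt2+1,1)$ | $f_{u,a}$ |
| $s_3$ | $(\sqrt2+1,2)$ | $-f_{u,a}-f_{v,b}$, for $(a,b)$ satisfying the constraint |
| $s_4$ | $(\sqrt2+1,3)$ | $f_{v,b}$ |
| $s_5$ | $(\sqrt2,4)$ | $-f_{v,b}$ |
| $s_6=b_v$ | $(0,4)$ | $f_{v,b}$ |

Let $k=|V|+5|E|\le7|E|$ be the number of sites. The squared distance between two points is that of their sites plus that of their offsets.

*Completeness.* Given a satisfying assignment, take at each site the point that agrees with it. We claim that all squared distances are at least 6. By Lemma 9, only sites of a common edge need checking. Up to the symmetry $s_i\leftrightarrow s_{6-i}$, the cases are these:

- $s_0s_1$ and $s_1s_2$ give $2+4$;
- $s_2s_3$ gives $1+5$;
- $s_1s_3$ gives $5+1$;
- $s_2s_4$ gives $4+2$;
- $s_0s_2$ and $s_0s_3$ give at least $(\sqrt2+1)^2+1>6$ from the sites alone;
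- all remaining pairs differ by at least 3 in the coordinate $y$.

So there are $k$ points with diversity at least $\sqrt6$.

*Soundness.* Let $S$ have at least $(1-\eta)k$ points and $div(S)>2$. Two points at the same site are at squared distance at most 4. So $S$ has at most one point per site, and at most $\eta k$ sites are empty.

Give each variable $v$ the value indicated at $b_v$, or any value if that site is empty. Two points at consecutive sites that disagree on their common variable are at squared distance $2+2$ or $1+3$, so they cannot both be in $S$. Hence the assignment satisfies every constraint whose seven sites are occupied. Each site belongs to at most three edges, so at most $3\eta k\le21\eta|E|$ constraints are violated.

Take $\eta=\eta_1/21$. A factor below $\sqrt6/2=\sqrt{3/2}$ then decides the gap problem, which proves the bound under ETH. Theorem 2 holds with the smallest of the values of $\eta$ obtained in this section.

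For exactly $k$ points no gap is needed. Write the clique problem as a 2-CSP with one variable per clique vertex, apply step 3, and use the same construction. This gives W[1]-hardness. □

## APPENDIX

## A. PROOF OF LEMMA 7

*Proof.* Let $s=|x-y|^2/\ell^2$ and $Y=\sqrt2\,\langle a,x-y\rangle/(\pi\ell)$. Given $a$, the probability over $\xi$ that $h(x)\ne h(y)$ equals the distance from $Y$ to the nearest even integer. This function of $Y$ has the absolutely convergent Fourier series
$$\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos(\pi jY)}{j^2}.$$
The variable $Y$ is a centered Gaussian of variance $2s/\pi^2$, so $\mathbb E\cos(\pi jY)=e^{-j^2s}$. Therefore
$$\Psi(s)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-j^2s}}{j^2}.$$
Each summand decreases with $s$, so $\Psi$ is increasing. Keeping only the term $j=1$ gives, for $s,\kappa\in[0,1]$,
$$\Psi(s+\kappa)-\Psi(s)\ge\frac4{\pi^2}e^{-s}(1-e^{-\kappa})\ge\frac4{\pi^2}e^{-1}(1-e^{-1})\,\kappa\ge\frac\kappa{12}.\qquad\square$$
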